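# A Sharp Polynomial Barrier for Kernel Classification Under the Zero-One Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

We study classification with rotation-invariant kernels and random features when the inputs are uniform on a sphere in $\mathbb R^d$. Under the squared loss, it is known that $n\le d^{\ell+1-\delta}$ samples or features cannot outperform polynomials of degree $\ell$. We prove the corresponding statement for the zero-one loss: for every label distribution, no classifier in the span of the features improves on the best degree-$\ell$ polynomial threshold function by more than $o(1)$. The result needs no assumption on the kernel's shape or bandwidth, the training algorithm, or the size of the coefficients. The exponent $\ell+1$ is optimal.

## 1 Introduction

Lower bounds for kernel methods are a standard way to explain the advantage of learning features. A central one is the *polynomial approximation barrier* of Ghorbani et al. (2021). Suppose that the inputs are uniform on a sphere in $\mathbb R^d$ and that $n\le d^{\ell+1-\delta}$. Then a rotation-invariant kernel method with $n$ samples, or a model with $n$ random features, has essentially no smaller squared error than the best polynomial of degree $\ell$.

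This statement about regression does not imply one about classification. A score can be nearly orthogonal to the label and still have the correct sign, and there are overparameterized models in which classification succeeds while regression fails (Muthukumar et al., 2021). Nor can terms of small norm be discarded: on half of the sphere, the sign of $\max\{x_1,0\}+10^{-100}f(x)$ is that of $f$. Kamath et al. (2020) point out that extending their general squared-loss technique to strong zero-one lower bounds would resolve a long-standing question in circuit complexity.

This leaves open whether the barrier holds for classification with the kernels for which it was proved. The closest result we know is due to Wei et al. (2019). For one distribution and the two-layer ReLU neural tangent kernel, they show that every function in the span of the data has constant classification error unless $n=\Omega(d^2)$.

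**Our contribution.** We answer the question for all degrees $\ell\ge1$, all label distributions and all rotation-invariant kernels.

1. With $n\le d^{\ell+1-\delta}$ samples, every kernel classifier has error at least that of the best degree-$\ell$ polynomial threshold function, minus $o(1)$ (Theorem 4.1).
2. A kernel method attains this error once $n\ge d^{\ell+\delta}$. This determines the best achievable error at every non-integer exponent above one (Corollary 4.2).
3. Learning $\operatorname{sign}(x_1\cdots x_k)$ to error below $2^{-k}$ requires $d^{k-o(1)}$ samples. For another explicit target of degree $k$, that many samples are needed to beat random guessing (Corollary 4.3).

**Going beyond kernel methods.** The theorem covers the sign of any sum $\sum_i\sigma_i(\langle w_i,x\rangle)$ with random directions $w_i$. The profiles $\sigma_i$ may differ from one another, be discontinuous, and be chosen with full knowledge of the target. The proof shows that, at a suitable scale, every such sum behaves like a degree-$\ell$ polynomial whose coefficients are random and independent of the test point.

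**Paper organization.** Section 2 defines the model. Section 3 states the approximation by a random polynomial, and Section 4 derives the barrier and its consequences. Section 5 discusses earlier work and limitations. The remaining proofs are in the appendices.

## 2 Preliminaries

**Notation.** Let $\mathbb S$ be the sphere of radius $\sqrt d$ in $\mathbb R^d$, and let $X$ be uniform on it. We write $\|\cdot\|$ for the $L^2$ norm of a function and $|\cdot|$ for the Euclidean norm of a vector or tensor. The operator $P_j$ projects onto spherical harmonics of degree $j$, and $P_{\le j}$, $P_{>j}$ are the corresponding sums. All objects may depend on $d$ unless we call them fixed, and limits are as $d\to\infty$. We set $\operatorname{sign}(0)=1$.

### 2.1 Data model

Fix an integer $\ell\ge1$ and $\delta>0$, and let $1\le n\le d^{\ell+1-\delta}$. The label $y\in\{\pm1\}$ has an arbitrary conditional law, described by $g(x)=\mathbb E[y\mid X=x]$.

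After $g$ is chosen, we draw independent uniform unit vectors $w_1,\dots,w_n$. We put $t_i=\langle w_i,X\rangle$ and $t_I=(t_i)_{i\in I}$. Let $\varphi_{ji}$ be the unit-norm zonal harmonic of degree $j$ in direction $w_i$. The sequence $(\varphi_{ji})_{j\ge0}$ is an orthonormal basis for the functions of $t_i$.

### 2.2 Hypothesis class and error

Let $\mathcal F$ consist of all scores
$$f(x)=q(x)+\sum_{i=1}^n\sigma_i(\langle w_i,x\rangle),$$
where $q$ is a polynomial of degree at most $\ell$ and the profiles $\sigma_i:\mathbb R\to\mathbb R$ are Borel. The error of a score and our benchmark are
$$\mathrm{Err}(f)=\mathbb P(\operatorname{sign}f(X)\ne y)=\frac{1-\mathbb E[g\operatorname{sign}f]}2,\qquad \mathrm{Err}_\ell=\inf_{\deg q\le\ell}\mathrm{Err}(q).$$

### 2.3 Learning methods

**Kernel methods.** A rotation-invariant kernel on $\mathbb S$ has the form $\kappa(\langle x,x'\rangle)$. Given uniform training inputs $x_1,\dots,x_n$, a kernel method outputs a score $b+\sum_i\alpha_i\kappa(\langle x_i,x\rangle)$. This lies in $\mathcal F$ with $w_i=x_i/\sqrt d$. Examples are support vector machines, kernel logistic regression and the kernel perceptron, with Gaussian, Laplace or neural tangent kernels. The kernel may be selected using the data.

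**Random features.** A two-layer network whose first-layer weights are frozen at an isotropic initialization also lies in $\mathcal F$, even if its biases and activation functions are trained. Here $n$ is the width, and the sample size is unlimited.

## 3 Approximation by a random polynomial

In this section the directions are deterministic and *generic*, meaning that they have the four properties in Lemma A.1. Random directions are generic with probability $1-o(1)$. Each profile is bounded, with a bound that may depend on $d$ arbitrarily.

### 3.1 Dispersion and normal form

Variance is the wrong measure of the scale of a score, because it can be dominated by rare large values. We therefore allow each profile to be modified on a set, at a price equal to the probability of that set. The *dispersion* of $f$ is
$$\mathcal D(f)=\inf_{b_1,\dots,b_n}\Big\{\operatorname{Var}\Big(f-\sum_i b_i(t_i)\Big)+\sum_i\mathbb P(b_i(t_i)\ne0)\Big\},$$
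where the infimum is over bounded Borel functions. Clearly
$$\mathcal D(f)\le\operatorname{Var}f\qquad\text{and}\qquad\mathcal D(2f)\le4\mathcal D(f).\tag{1}$$

A score of bounded dispersion splits into a polynomial, a few arbitrary terms, and many small terms (see Appendix B.1).

**Lemma 3.1.** *Suppose $\mathcal D(f)=O(1)$ and fix $\zeta\in(0,1)$. Along a subsequence, $f=f_0+e$ with*
$$f_0=p+\sum_{i\in H}h_i(t_i)+Q+\sum_{i\in T}h_i(t_i),$$
*where $H,T\subseteq[n]$ are disjoint, $|H|$ is fixed, and the following hold.*

1. *The polynomial $p$ has degree at most $\ell$ and $\|p\|=O(1)$.*
2. *$Q=\sum_{j=\ell+1}^DQ_j$ for a fixed $D$, where $Q_j=\sum_{i\in T}\alpha_{ji}\varphi_{ji}$, $\sum_{i\in T}\alpha_{ji}^2=O(1)$ and $\max_{i\in T}|\alpha_{ji}|\to0$.*
3. *For $i\in T$, $h_i=a_i+b_i$, where $P_{\le D_d}\,a_i(t_i)=0$ for some $D_d\to\infty$. The numbers $v_i=\mathbb E a_i^2+\mathbb P(b_i\ne0)$ satisfy $\sum_Tv_i=O(1)$ and $\max_Tv_i\to0$.*
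4. *$e=e_0+\sum_{i\notin H\cup T}b_i(t_i)$, where $\mathbb E e_0^2+\sum_{i\notin H\cup T}\mathbb P(b_i\ne0)\le\zeta$.*

### 3.2 Independent noise approximation

Let $\Pi$ project onto the orthogonal complement of $\{w_i\}_{i\in H}$, and let $\{w_i^*\}_{i\in H}$ be the dual basis in their span. Extend $p$ to $\mathbb R^d$ as a harmonic polynomial. For $s\in\mathbb R^H$ put
$$p_s(x)=p\Big(\Pi x+\sum_{i\in H}s_iw_i^*\Big),$$
so that $p(X)=p_{t_H}(X)$.

Let $\tau\in\mathbb R^H$ and $\xi\in\mathbb R$ be standard Gaussian, and let $\tilde t_i$ have the law of $t_i$. Take all of these independent of one another and of $X$, and define
$$\tilde f=p_\tau(X)+\sum_{i\in H}h_i(\tau_i)+\|Q\|\,\xi+\sum_{i\in T}h_i(\tilde t_i).$$
Given the auxiliary variables, $\tilde f$ is a polynomial in $X$ of degree at most $\ell$. It can replace $f_0$ even when we correlate with the label (see Appendix B).

**Proposition 3.2.** *For every fixed bounded, nondecreasing, Lipschitz function $\psi$ and for $\chi\in\{1,g\}$,*
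$$\mathbb E[\chi(X)\psi(f_0)]-\mathbb E[\chi(X)\psi(\tilde f)]\to0.$$

### 3.3 Anti-concentration

To replace $\psi$ by the sign function, we need the score to avoid a neighborhood of zero. Large dispersion guarantees this (see Appendix C).

**Proposition 3.3.** *For every $\epsilon\in(0,1)$ there is $K=K(\epsilon,\ell)>0$ with the following property. If $K\le\mathcal D(f)=O(1)$, then $\mathbb P(|f|\le1)\le\epsilon$ for all large $d$.*

## 4 The barrier and its consequences

### 4.1 The lower bound

**Theorem 4.1.** *Fix $\ell\ge1$ and $\delta>0$. There is a sequence $\epsilon_d\to0$ such that, for every $n\le d^{\ell+1-\delta}$ and every label distribution, with probability at least $1-\epsilon_d$ over the directions,*
$$\inf_{f\in\mathcal F}\mathrm{Err}(f)\ \ge\ \mathrm{Err}_\ell-\epsilon_d.$$

*Proof.* Let $\Gamma=\sup_{\deg q\le\ell}\mathbb E[g\operatorname{sign}q]$. It suffices to prove $\mathbb E[g\operatorname{sign}f]\le\Gamma+o(1)$ for every sequence of sizes $n$, label laws, generic directions and scores. The uniform statement follows by choosing nearly worst-case sequences.

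Suppose instead that $\mathbb E[g\operatorname{sign}f]>\Gamma+4\epsilon$ along a subsequence. Truncating the profiles changes $f$ with arbitrarily small probability, so we may assume they are bounded.

We first rescale $f$, which does not change its sign. Take $K$ from Proposition 3.3.

- If $\mathcal D(2^kf)\ge K$ for some $k\in\mathbb Z$, use the least such $k$. By (1) it exists and $\mathcal D(2^kf)\le4K$.
- Otherwise, use a $k$ so large that $\mathbb P(-1\le2^kf<0)\le\epsilon$.

In both cases the rescaled score satisfies $\mathcal D(f)\le4K$ and, for large $d$, $\mathbb P(-1\le f<0)\le\epsilon$.

Let $\psi(v)=\int_0^1\operatorname{sign}(v+\theta)\,d\theta$. This function is nondecreasing and 2-Lipschitz, and it equals $\operatorname{sign}(v)$ outside $[-1,0)$. Apply Lemma 3.1 with $2\sqrt\zeta+2\zeta\le\epsilon$, and then Proposition 3.2:
$$\mathbb E[g\operatorname{sign}f]\le\mathbb E[g\psi(f)]+2\epsilon\le\mathbb E[g\psi(f_0)]+3\epsilon=\mathbb E[g\psi(\tilde f)]+3\epsilon+o(1).$$
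Given $\theta$ and the auxiliary variables, $\tilde f+\theta$ is a polynomial of degree at most $\ell$. Hence $\mathbb E[g\psi(\tilde f)]\le\Gamma$, a contradiction. ∎

### 4.2 Sharpness and examples

The following corollaries are proved in Appendix D.

**Corollary 4.2.** *Let $d^{\ell+\delta}\le n\le d^{\ell+1-\delta}$. For every label distribution, with probability $1-o(1)$, every rotation-invariant kernel method has error at least $\mathrm{Err}_\ell-o(1)$. Minimizing the empirical zero-one loss with the kernel $(1+\langle x,x'\rangle/d)^\ell$ gives error $\mathrm{Err}_\ell+o(1)$.*

**Corollary 4.3.** *Fix $k\ge2$ and let $n\le d^{k-\delta}$. With probability $1-o(1)$, every rotation-invariant kernel classifier with $n$ samples, and every classifier with $n$ random features as in Section 2.3, has error*

1. *at least $2^{-k}-o(1)$ when $y=\operatorname{sign}(x_1\cdots x_k)$;*
2. *at least $\frac12-o(1)$ when $y=\operatorname{sign}\big(\sum_{a=0}^{\lfloor d/k\rfloor-1}x_{ak+1}\cdots x_{ak+k}\big)$.*

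*The degree-$k$ polynomial kernel learns both targets to error $o(1)$ when $n/d^k\to\infty$.*

By polarization, $x_1\cdots x_k$ is a sum of $2^k$ ridge functions with suitably chosen directions. Fixing the directions at random thus raises the required width from a constant to $d^{k-o(1)}$, even when only the sign of the output matters.

## 5 Discussion

**Lower bounds for regression.** Mei et al. (2022) and Donhauser et al. (2021) extend the barrier of Ghorbani et al. (2021) to other settings under the squared loss. Dimension-counting bounds apply to arbitrary kernels under that loss (Kamath et al., 2020), and Daniely and Malach (2020) treat the hinge loss under a norm constraint. We use the Gram matrix estimate of Ghorbani et al. and a version of the dimension count. Our theorem concerns random ridge functions only, so it does not give the circuit lower bounds discussed by Kamath et al.

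**Lower bounds for classification.** Like ours, the bound of Wei et al. (2019) holds for every function in the span of the data. Their inputs are not spherical, so their theorem is not formally a special case of ours. Ng (2004) and Li et al. (2021) prove bounds of order $d$ and $d^2$ for all rotation-invariant algorithms, by arguments that are limited by the dimension of the rotation group. Khardon and Servedio (2005) analyze the maximum margin solution for Boolean kernels. VC theory shows that *some* degree-$k$ threshold function needs $\Omega(d^k)$ samples, but says nothing about a given one.

**Gaussian equivalence.** That the nonlinear part of a random feature model acts as independent noise is the idea behind Gaussian equivalence (Hu and Lu, 2023; Montanari and Saeed, 2022). Those works concern $n$ proportional to $d$, regular activations and delocalized coefficients. Proposition 3.2 must also handle localized coefficients and rare large values, for which the noise is not Gaussian.

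**Techniques.** Splitting a sum into a head and a regular tail is standard for threshold functions (Servedio, 2007; Meka et al., 2016). The decoupling in Appendix C follows Costello et al. (2006). The recursion over sparse vectors in Lemma A.1 is a variant of an argument of Bourgain (1999); see also Guédon et al. (2017). Deducing normality and independence from small contractions is due to Nualart and Peccati (2005) and Nourdin and Rosiński (2014), and we use the differential equation of Nualart and Ortiz-Latorre (2008).

**Limitations and future work.** The proof uses compactness and gives no explicit rate for $\epsilon_d$. It requires fixed $\ell$ and does not describe the transitions at integer exponents. The upper bound in Corollary 4.2 is statistical, since minimizing the zero-one loss need not be efficient. We do not treat the hypercube or anisotropic inputs.

# Appendix

## A Harmonics and random directions

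### A.1 Standard facts

Let $\mathcal Y_j$ be the space of degree-$j$ spherical harmonics and $N_j$ its dimension. We call a sequence of polynomials *simple* if its degrees and norms are bounded. We call a sequence of functions $F$ *low-frequency* if $\|F\|=O(1)$ and $\lim_{B\to\infty}\limsup_d\|P_{>B}F\|=0$. See Dai and Xu (2013) for (F1) and (F3), and Nourdin and Peccati (2012) for (F4).

**(F1)** Rotations act irreducibly on $\mathcal Y_j$. For fixed $j$ we have $N_j\asymp d^j$. Since $N_j\ge\binom{d+j-2}{j}$, we also have $N_j\ge c_B(d+j)^B$ whenever $j\ge B$ and $d\ge B+2$. With $z_i=\sqrt d\,w_i$,
$$\langle Y,\varphi_{ji}\rangle=N_j^{-1/2}Y(z_i)\qquad(Y\in\mathcal Y_j).$$
If $u$ is a function of $t_I$, then $P_ju$ is a polynomial in $t_I$ of degree at most $j$.

**(F2)** On polynomials of bounded degree, the $L^q(\mathbb S)$ norms with $1\le q<\infty$ are equivalent, uniformly in $d$ (Beckner, 1992). In particular, products of simple polynomials are simple.

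**(F3)** The spherical gradient satisfies $\mathbb E|\nabla_{\mathbb S}F|^2=\sum_j\frac{j(j+d-2)}d\|P_jF\|^2$. Together with (F2), this shows that $Re^{\mathrm iR'}$ is low-frequency whenever $R,R'$ are simple and $R'$ is real.

**(F4)** Each $Y\in\mathcal Y_j$ extends to $Y(x)=\langle\mathbf Y,x^{\otimes j}\rangle$, where $\mathbf Y$ is a symmetric traceless tensor. The map $Y\mapsto\mathbf Y$ is an isometry up to a factor $\Theta(1)$ for fixed $j$. Write $X=\sqrt d\,G/|G|$ with $G$ standard Gaussian. By homogeneity, $Y(G)-Y(X)\to0$ in every $L^q$ when $Y$ is simple.

The variable $Y(G)$ is the multiple Wiener integral $I_j(\mathbf Y)$, with second moment $j!|\mathbf Y|^2$. For smooth $F$ with polynomially bounded derivatives, and for $Y'\in\mathcal Y_k$,
$$\mathbb E[Y(G)F(G)]=\frac1j\mathbb E[\nabla Y\cdot\nabla F],\qquad \nabla Y\cdot\nabla Y'=\sum_{r=1}^{\min(j,k)}c_{jkr}\,I_{j+k-2r}(\mathbf Y\otimes_r\mathbf Y').$$
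Here $\otimes_r$ contracts $r$ indices, and $c_{jkr}$ does not depend on $d$.

**(F5)** A nonzero polynomial $R$ of degree at most $\ell$ in independent standard Gaussians satisfies $\mathbb P(|R|\le s\|R\|)\le C\ell s^{1/\ell}$ (Carbery and Wright, 2001).

**(F6)** Let $\Lambda(Z)=\mathbb E\min\{1,(Z-Z')^2\}$, where $Z'$ is an independent copy of $Z$. A sum of independent variables $Z_i$ lies in any given interval of length one with probability at most $C(\sum_i\Lambda(Z_i))^{-1/2}$ (Esseen, 1968).

### A.2 Generic directions

Let $W_j$ be the Gram matrix of $\varphi_{j1},\dots,\varphi_{jn}$, and let $\mathbf g_k$ be the tensor of $P_kg$.

**Lemma A.1.** *There are events of probability $1-o(1)$ on which the following hold, for every fixed choice of the parameters and all large $d$.*

**(D1)** *$\sup_{j>\ell}\|W_j-\mathrm{Id}\|_{\rm op}\to0$. For fixed $j\ge1$, the off-diagonal entries of $W_j$ have magnitude at most $d^{-1/3}$.*

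**(D2)** *For fixed $j\ge0$ and $\eta>0$, and every $s\le n$, each $\alpha\in\mathbb R^n$ with at most $s$ nonzero entries satisfies*
$$\Big\|\sum_i\alpha_i\varphi_{ji}\Big\|\le10\,s^\eta\big(1+d^\eta\sqrt{s/N_j}\big)|\alpha|.$$

**(D3)** *For fixed $r,D,A$ there is $B_0$ with the following property. Let $B\ge B_0$ and $|I|\le r$, and let $\Phi=R\cdot u(t_I)$ with $\deg R\le D$ and $u(t_I)\in L^2$. If $F=g$, or if $F\in L^2$ is a function of a single $t_i$ with $i\notin I$, then*
$$|\mathbb E[\Phi\,P_{>B}F]|\le d^{-A}\|\Phi\|\|F\|.$$

**(D4)** *For fixed $k\ge j>\ell$, $|\mathbf Y\otimes_j\mathbf g_k|\to0$ uniformly over unit $Y\in\operatorname{span}\{\varphi_{ji}\}_{i\le n}$. For fixed $k\ge1$, $\max_i|w_i\otimes_1\mathbf g_k|\to0$.*

*Proof.* By a diagonal argument, it suffices to treat each choice of parameters separately. We use the following consequence of irreducibility. If a random subspace $V\subseteq\mathcal Y_j$ has a rotation-invariant law, then
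$$\mathbb E\,\mathrm{Proj}_V=\frac{\mathbb E\dim V}{N_j}\,\mathrm{Id}.\tag{2}$$
Also, (F1), (F2) and Markov's inequality give, for deterministic $Y\in\mathcal Y_j$, fixed $j,\eta,M$ and large $d$,
$$\mathbb P\big(|\langle Y,\varphi_{ji}\rangle|>d^\eta N_j^{-1/2}\|Y\|\big)\le d^{-M}.\tag{3}$$

*Proof of (D1).* Ghorbani et al. (2021) prove that $\mathbb E\|W_j-\mathrm{Id}\|_{\rm op}\to0$ for fixed $j$ and $n\le d^{j-\delta}$. For the remaining degrees, (F1) gives
$$\sum_{j\ge2\ell+3}\mathbb E\|W_j-\mathrm{Id}\|_{\rm F}^2\le\sum_{j\ge2\ell+3}\frac{n^2}{N_j}\to0.$$
The bound on the entries follows from (3) and a union bound.

*Proof of (D2).* Put $\theta=d^\eta N_j^{-1/2}$ and $\gamma=4^{-1/\eta}$. Let $A_s$ be the maximum of $\|\sum_i\alpha_i\varphi_{ji}\|$ over $s$-sparse $\alpha$ with $|\alpha|\le1$. Then $A_0=0$, and $1\le A_s\le\sqrt s$ for $s\ge1$.

For each $I$ with $|I|\le s$, take a $1/n$-net of the unit ball of $\mathbb R^I$. There are at most $(6n^2)^s$ net points in total. Each defines a function $Y=\sum_{i\in I}\alpha_i\varphi_{ji}$ that is independent of the directions outside $I$. Call $i\notin I$ exceptional if $|\langle Y,\varphi_{ji}\rangle|>\theta\|Y\|$. By (3), more than $\gamma s$ indices are exceptional with probability at most $(nd^{-M})^{\gamma s}$. For large $M$, with probability $1-o(1)$ this happens for no $s$ and no net point.

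Now take an $s$-sparse unit vector $\alpha$. Split its support uniformly at random into $I$ and $I'$, with partial sums $Y_I$ and $Y_{I'}$. Then
$$\Big\|\sum_i\alpha_i\varphi_{ji}\Big\|^2=1+4\,\mathbb E_I\langle Y_I,Y_{I'}\rangle.$$
Replacing $Y_I$ by its net approximation changes the inner product by at most $s/n\le1$. The exceptional indices in $I'$ then contribute at most $A_sA_{\lfloor\gamma s\rfloor}$, and the others at most $A_s\theta\sqrt s$. Dividing by $A_s\ge1$ gives
$$A_s\le5+4\theta\sqrt s+4A_{\lfloor\gamma s\rfloor}.$$
Iterating yields $A_s\le\frac43\,4^{\log_{1/\gamma}s}(5+4\theta\sqrt s)\le10s^\eta(1+\theta\sqrt s)$.

*Proof of (D3).* Let $V_j$ be the span of $P_j\Phi$ over all admissible $\Phi$ for a given $I$. Since $P_j(Ru)=P_j(R\,P_{\le j+D}u)$, (F1) gives $\dim V_j\le(d+1)^D(j+D+1)^r$. Therefore
$$\sum_{j>B_0}\frac{\dim V_j}{N_j}=O(d^{D+r+1-B_0}).$$
Both $P_jg$ and $\varphi_{ji}$, for $i\notin I$, are independent of $V_j$. Apply (2), Markov's inequality, and a union bound over the at most $(n+1)^{r+1}$ choices of $I$ and $i$. For large $B_0$, with probability $1-o(1)$,
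$$\sum_{j>B_0}\|\mathrm{Proj}_{V_j}P_jg\|^2\le d^{-2A}\|g\|^2,\qquad\sum_{j>B_0}\|\mathrm{Proj}_{V_j}\varphi_{ji}\|^2\le d^{-2A}.$$
Since $P_j\Phi\in V_j$, the claim follows from Cauchy–Schwarz.

*Proof of (D4).* The map $Y\mapsto\mathbf Y\otimes_j\mathbf g_k$ on $\mathcal Y_j$ has Hilbert–Schmidt norm $O(1)$. By (2), its restriction to the span has expected squared Hilbert–Schmidt norm $O(n/N_j)=o(1)$.

Finally, $|w_i\otimes_1\mathbf g_k|^2$ is a nonnegative quadratic form in $w_i$ with mean $O(1/d)$. By (F2), its $L^q$ norm is $O(1/d)$ for every fixed $q$. A union bound finishes the proof. ∎

## B The independent noise approximation

### B.1 Proof of Lemma 3.1

Choose $b_i$ within one of the infimum defining $\mathcal D(f)$, and put $F=f-\sum_ib_i(t_i)$. Expanding each $\sigma_i-b_i$ gives
$$F=\mathbb EF+p+\sum_{j>\ell}\sum_i\alpha_{ji}\varphi_{ji},\qquad p=P_{\le\ell}F-\mathbb EF.$$
Orthogonality of different degrees and (D1) give $\|p\|^2+\sum_{j,i}\alpha_{ji}^2=O(1)$.

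We use an elementary observation. Suppose nonnegative numbers $m_1,m_2,\dots$, depending on $d$, have bounded sum. Along a subsequence each $m_k$ converges, and the limits are summable. Hence there are a fixed $k_0\ge1$ and a slowly growing $k_d\to\infty$ with $\sum_{k_0<k\le k_d}m_k\le\zeta/4$.

Order the indices so that the masses $\sum_j\alpha_{ji}^2+\mathbb P(b_i\ne0)$ decrease, and apply the observation to them. Set $H=\{i\le k_0\}$ and $T=\{i>k_d\}$. Each index in $T$ has mass $O(1/k_d)$. Apply the observation again to the masses $\sum_i\alpha_{ji}^2$ of the degrees, obtaining $D$ and $D_d$.

For $i\in H$, put $h_i=b_i+\sum_{j>\ell}\alpha_{ji}\varphi_{ji}$, and add $\mathbb EF$ to one of these functions. For $i\in T$, the degrees up to $D$ form $Q$, and the degrees above $D_d$ form $a_i$. All remaining terms $\alpha_{ji}\varphi_{ji}$ form $e_0$. By (D1), $\mathbb Ee_0^2$ is at most twice the sum of their squared coefficients, which gives item 4. ∎

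In the rest of this appendix, $\chi\in\{1,g\}$, the number $\lambda\in\mathbb R$ is fixed, and $u=u(t_H)$ is any sequence of functions with $|u|\le1$. We replace the parts of $f_0$ one at a time.

### B.2 High frequencies and rare values

**Lemma B.1.** *Let $c_i$, $i\in T$, be uniformly bounded real functions with*
$$\mathbb E|c_i-\lambda a_i|+\mathbb Ec_i^2=O(v_i)$$
*uniformly in $i$. Put $S=\sum_Tc_i(t_i)$ and $\tilde S=\sum_Tc_i(\tilde t_i)$. For fixed $r$, simple $R$ and low-frequency $\Psi$,*
$$\mathbb E[\chi uRS^r]=\mathbb E[\chi uR]\,\mathbb E\tilde S^r+o(1),\tag{4}$$
$$\mathbb E[\chi u\Psi e^{\mathrm iS}]=\mathbb E[\chi u\Psi]\,\mathbb Ee^{\mathrm i\tilde S}+o(1).\tag{5}$$

*Proof.* Since $\mathbb Ea_i=0$, we have $|\mathbb Ec_i^m|=O(v_i)$ for every fixed $m\ge1$. By independence and boundedness, $\mathbb Ee^{4|\tilde S|}=O(1)$.

Expand $S^r$ into at most $n^r$ products. Each has the form $\prod_ac_{i_a}^{m_a}(t_{i_a})$ with distinct indices $i_a$. Take $A>(\ell+1)r$ in (D3). We may then replace $g$ by $P_{\le B}g$ on both sides of (4), for a fixed $B$, at total cost $o(1)$. Absorbing this polynomial into $R$, we may assume $\chi=1$.

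Apply (D3) again, with a new fixed $B$, to one factor at a time. This replaces each $c_i^m(t_i)$ by
$$k_{im}=P_{\le B}\,c_i^m(t_i)$$
at total cost $o(1)$. In each application the product of the other factors has norm $O(1)$, by (F2).

For large $d$ we have $P_{\le B}a_i=0$. Thus $k_{im}$ is the projection of $c_i-\lambda a_i$ if $m=1$, and of $c_i^m$ if $m\ge2$. These functions have $L^1$ norm $O(v_i)$ and $L^2$ norm $O(\sqrt{v_i})$. Put $\eta=1/(10\ell+10)$. By interpolation, their $L^{1/(1-\eta)}$ norm is $O(v_i^{1-\eta})$. Hölder's inequality and (F2), applied to each of the $B+1$ coefficients, give
$$\|k_{im}\|=O(v_i^{1-\eta}).$$

Now $\sum_Tv_i^{2-2\eta}\to0$ and $\sum_Tv_i^{1-\eta}=O(n^\eta)$. By (D1),
$$\operatorname{Var}\Big(\sum_Tk_{im}\Big)=O\Big(\sum_Tv_i^{2-2\eta}+d^{-1/3}n^{2\eta}\Big)\to0.$$
By (F2), it follows that $\sum_Tk_{im}=\sum_T\mathbb Ec_i^m+o(1)$ in every $L^q$. A sum over $i$ of a product of two or more factors with that same index is $O(\sum_Tv_i^{2-2\eta})=o(1)$ in every $L^q$. Inclusion–exclusion over coinciding indices therefore gives, in $L^2$,
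$$\sum_{i_1,\dots,i_s\text{ distinct}}\ \prod_{a=1}^sk_{i_am_a}=\prod_{a=1}^s\sum_T\mathbb Ec_i^{m_a}+o(1).$$
The same identity holds with each $k_{im}$ replaced by $\mathbb Ec_i^m$, and those are the terms of $\mathbb E\tilde S^r$. This proves (4).

For (5), approximation in $L^2$ lets us assume that $\Psi$ is simple. The Taylor polynomial of $e^{\mathrm iS}$ of degree $r-1$ has $L^2$ error at most $(\mathbb ES^{2r})^{1/2}/r!$. By (4) and the exponential moment of $\tilde S$, this is at most $C2^{-r}+o(1)$, with $C$ independent of $r$. The same bound holds for $\tilde S$. Apply (4) to the Taylor polynomial and let $r\to\infty$. ∎

### B.3 Intermediate degrees

**Lemma B.2.** *For $\ell<j\le D$ and $1\le r<j$, the tensor $\mathbf Q_j$, viewed as a $d^r\times d^{j-r}$ matrix, has operator norm $o(1)$.*

*Proof.* We must bound $\langle\mathbf Q_j,\mathbf Y\otimes\mathbf Y'\rangle$ over tensors of orders $r$ and $j-r$ with norm at most one. Since $\mathbf Q_j$ is symmetric and traceless, we may assume the same of $\mathbf Y$ and $\mathbf Y'$. They then define simple harmonics $Y$ and $Y'$. Write $\alpha_i=\alpha_{ji}$ for $i\in T$. Up to a bounded factor, the inner product is
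$$\langle Q_j,P_j(YY')\rangle=N_j^{-1/2}\sum_T\alpha_i\Big(Y(z_i)Y'(z_i)-\sum_{k<j}P_k(YY')(z_i)\Big).$$

Fix $\eta<1/4$ so small that $\omega=(nd)^{2\eta}$ satisfies $\omega^2(1/d+n/d^j)\to0$. We have $\|P_k(YY')\|=O(1)$. By (F1) and (D2), the term of degree $k<j$ is
$$O\Big(\sqrt{N_k/N_j}\,\Big\|\sum_T\alpha_i\varphi_{ki}\Big\|\Big)=O\Big(\sqrt{\omega(N_k+n)/N_j}\Big)=o(1).$$

The first term is $O(\sum_T|\alpha_i|\beta_i\beta_i')$, where $\beta_i=|\langle Y,\varphi_{ri}\rangle|$ and $\beta_i'=|\langle Y',\varphi_{j-r,i}\rangle|$. By (D2) and duality, the $s$-th largest $\beta_i^2$ is $O(s^{2\eta-1}+\omega d^{-r})$. The same holds for $\beta'$, with $j-r$ in place of $r$.

Fix $s_0$. The indices among the $s_0$ largest of either sequence contribute $O(s_0\max_T|\alpha_i|)=o(1)$. For the other indices, the rearrangement inequality gives
$$\sum(\beta_i\beta_i')^2\le C\sum_{s_0<s\le n}(s^{2\eta-1}+\omega d^{-r})(s^{2\eta-1}+\omega d^{r-j})=O(s_0^{4\eta-1})+o(1).$$
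Apply Cauchy–Schwarz and let $s_0\to\infty$. ∎

We will use twice that, for low-frequency $\Psi$,
$$\lim_{B\to\infty}\limsup_d|\mathbb E[u\Psi P_{>B}g]|=0.\tag{6}$$
Indeed, $P_{>D'}\Psi$ contributes at most $\|P_{>D'}\Psi\|$ for any $B$. By (D3), $P_{\le D'}\Psi$ contributes $o(1)$ once $B$ is large in terms of $D'$.

**Lemma B.3.** $\mathbb E[\chi ue^{\mathrm i\lambda(p+Q)}]=e^{-\lambda^2\|Q\|^2/2}\,\mathbb E[\chi ue^{\mathrm i\lambda p}]+o(1)$.

*Proof.* The function $\Psi=e^{\mathrm i\lambda p}(e^{\mathrm i\lambda Q}-e^{-\lambda^2\|Q\|^2/2})$ is low-frequency. By (6), we may replace $g$ by $P_{\le B}g$ for fixed $B$. Then $\chi\Psi$ is low-frequency by (F3), so we may also replace $u$ by $P_{\le B'}u$ for fixed $B'$. This is a polynomial in $t_H$. Its coefficients are bounded because the moments of $t_H$ converge to standard Gaussian moments.

By (F4), we may now evaluate all harmonics at $G$ instead of $X$. The product formula in (F4) gives, in $L^2$,
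$$\tfrac1j|\nabla Q_j|^2-\|Q_j\|^2\to0,\qquad\nabla Q_j\cdot\nabla Y\to0.\tag{7}$$
Here $Y$ is any of $t_i$ with $i\in H$, a harmonic component of $p$ or of $P_{\le B}g$, or $Q_k$ with $k\ne j$. To check (7), note that contractions of fewer than $j$ indices tend to zero by Lemma B.2. A contraction of $j$ indices arises in only three cases:

- With $Q_j$ itself, it gives the constant in (7).
- With $Q_k$ for $k>j$, it tends to zero by Lemma B.2 applied to $Q_k$.
- With $P_kg$ for $k\ge j$, it tends to zero by (D4).

Put $F=\chi ue^{\mathrm i\lambda p}$ and $m(s)=\mathbb E[Fe^{\mathrm isQ}]$. Integration by parts and (7) give
$$m'(s)=\mathrm i\sum_j\frac1j\,\mathbb E\big[(\nabla Q_j\cdot\nabla F+\mathrm isF\,\nabla Q_j\cdot\nabla Q)e^{\mathrm isQ}\big]=-s\|Q\|^2m(s)+o(1),$$
uniformly for $|s|\le|\lambda|$. Solving this equation proves the lemma. ∎

### B.4 The head

Let $U=\varrho\,\Pi X/|\Pi X|$, where $\varrho$ is an independent chi variable with $d-|H|$ degrees of freedom. Then $U$ is standard Gaussian on the range of $\Pi$ and is independent of $(t_H,\tau)$. Moreover, $\Pi X=(1+o_{\mathbb P}(1))U$. By (D1) and Scheffé's lemma, the laws of $t_H$ and $\tau$ are $o(1)$ apart in total variation.

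For a simple polynomial $R$, extended harmonically, write
$$\hat R(s,v)=R\Big(v+\sum_Hs_iw_i^*\Big)=\sum_{\beta,m}s^\beta R_{\beta m}(v),$$
where $R_{\beta m}$ is homogeneous of degree $m$ on the range of $\Pi$. We claim that
$$\mathbb ER_{\beta m}(U)^2=O(1).\tag{8}$$
To see this, apply the expansion at $G$ to each harmonic component of $R$. The vectors $\Pi G$ and $(\langle w_i,G\rangle)_{i\in H}$ are independent. The covariance of the latter tends to the identity, so the Gram matrix of its monomials of bounded degree is bounded below. This gives (8).

By (8) and homogeneity,
$$\hat R(s,\Pi X)=\hat R(s,U)+o_{\mathbb P}(1)\qquad\text{for }s=t_H\text{ and for }s=\tau.\tag{9}$$
They also show that $p_s$ is simple, uniformly over bounded $s$.

**Lemma B.4.** $\mathbb E[\chi u(t_H)e^{\mathrm i\lambda p}]=\mathbb E[\chi(X)u(\tau)e^{\mathrm i\lambda p_\tau(X)}]+o(1)$.

*Proof.* We may replace $\chi$ by $R=P_{\le B}\chi$ for fixed $B$. On the left this is (6). On the right it holds because $e^{\mathrm i\lambda p_s}$ is low-frequency, uniformly over bounded $s$.

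By (D4), the derivatives of the harmonic components of $R$ along each $w_i^*$ tend to zero in Gaussian $L^2$. The argument for (8), applied to these derivatives, gives $\mathbb ER_{\beta m}(U)^2\to0$ for $\beta\ne0$. Hence $R(X)=R(U)+o_{\mathbb P}(1)$, and both variables are bounded in $L^2$. By (9) and the total variation bound, both sides of the lemma equal
$$\mathbb E\big[R(U)u(\tau)e^{\mathrm i\lambda\hat p(\tau,U)}\big]+o(1).\qquad∎$$

### B.5 Proof of Proposition 3.2

Characteristic functions alone do not suffice, because rare values of the $h_i$ may occur on arbitrarily many scales. We use monotonicity to reduce them to finitely many counts.

**Quantizing the rare values.** For $i\in T$, let $E_i=\{b_i\ne0\text{ or }|a_i|>1\}$ and $c_i=a_i\mathbf 1_{E_i^c}$. Then $h_i=c_i+h_i\mathbf 1_{E_i}$, $\mathbb P(E_i)\le v_i$ and $\mathbb E|c_i-a_i|\le v_i$. Put $m=\sum_T\mathbb P(E_i)=O(1)$, and fix an integer $L$.

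The law of $t_i$ has no atoms. We can therefore partition each $E_i$ into $E_{i1},\dots,E_{iL}$ and choose $\theta_0\le\dots\le\theta_L$ so that
$$\sum_{i\in T}\mathbb P(E_{ik})=m/L,\qquad\theta_{k-1}\le h_i\le\theta_k\ \text{ on }E_{ik}.$$
Let $J_k=\sum_T\mathbf 1_{E_{ik}}(t_i)$ and $V=p+Q+\sum_Tc_i(t_i)$, and define
$$f^+=V+\sum_Hh_i(t_i)+\sum_k\theta_kJ_k,\qquad f^-=V+\sum_Hh_i(t_i)+\sum_k\theta_{k-1}J_k.$$
Define $\tilde J$, $\tilde V$ and $\tilde f^\pm$ in the same way from the terms of $\tilde f$. Then $f^-\le f_0\le f^+$ and $\tilde f^-\le\tilde f\le\tilde f^+$.

**Comparing the quantized scores.** Fix $\mu\in\mathbb R^L$. Apply (5) to the functions $\lambda c_i+\sum_k\mu_k\mathbf 1_{E_{ik}}$ with $\Psi=e^{\mathrm i\lambda(p+Q)}$. Then apply Lemmas B.3 and B.4. This gives
$$\mathbb E\big[\chi u(t_H)e^{\mathrm i(\lambda V+\mu\cdot J)}\big]-\mathbb E\big[\chi u(\tau)e^{\mathrm i(\lambda\tilde V+\mu\cdot\tilde J)}\big]\to0.\tag{10}$$
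The vectors $(V,J)$ and $(\tilde V,\tilde J)$ are tight, by (4) with $r=2$.

As $c$ and the $\theta_k$ vary, the functions $(v,j)\mapsto\psi(v+c+\sum_k\theta_kj_k)$ on $\mathbb R\times\mathbb Z^L$ are uniformly bounded and uniformly Lipschitz. Fix a box and an accuracy. By the Arzelà–Ascoli and Fejér theorems, a finite list of trigonometric polynomials approximates all these functions on the box, and each can be taken to be bounded everywhere by $\|\psi\|_\infty+1$.

Use (10) with $u$ the indicator that $c=\sum_Hh_i$ selects a given member of the list. Letting the box grow and the accuracy improve gives
$$\mathbb E[\chi\psi(f^\pm)]-\mathbb E[\chi\psi(\tilde f^\pm)]\to0.\tag{11}$$

**Closing the gap.** Since $c_i$ vanishes on $E_i$,
$$\mathbb Ee^{\mathrm i(\lambda c_i+\sum_k\mu_k\mathbf 1_{E_{ik}})}=\mathbb Ee^{\mathrm i\lambda c_i}+\sum_k(e^{\mathrm i\mu_k}-1)\mathbb P(E_{ik}),$$
and $\mathbb Ee^{\mathrm i\lambda c_i}=1+O(v_i)$. Multiply over $i$ and use $\sum_Tv_i^2\to0$. It follows that, at cost $o(1)$ in $\mathbb E\psi(\tilde f^\pm)$, we may replace $\tilde J_1,\dots,\tilde J_L$ by independent Poisson$(m/L)$ variables that are independent of everything else.

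Let $\tilde J_0$ be one more such variable. Then $\sum_{k=1}^L\theta_{k-1}\tilde J_k$ has the law of $\sum_{k=0}^{L-1}\theta_k\tilde J_k$. The latter equals $\sum_{k=1}^L\theta_k\tilde J_k$ unless $\tilde J_0$ or $\tilde J_L$ is nonzero, which has probability at most $2m/L$. Hence
$$\mathbb E[\psi(\tilde f^+)-\psi(\tilde f^-)]=O(1/L)+o(1).$$
By (11) with $\chi=1$, the same bound holds without tildes.

Since $\psi$ is nondecreasing and $|\chi|\le1$, we can replace $f^+,\tilde f^+$ in (11) by $f_0,\tilde f$ at cost $O(1/L)+o(1)$. Let $L\to\infty$. ∎

## C Proof of Proposition 3.3

Suppose that $\mathcal D(f)=O(1)$ and $\mathbb P(|f|\le1)>\epsilon$ along a subsequence. We show that $\mathcal D(f)\le C+o(1)$ along a further subsequence. Throughout, $C$ denotes constants that depend only on $\epsilon$ and $\ell$, and not on the assumed bound on $\mathcal D(f)$. Taking $K=C+1$ then proves the proposition.

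Apply Lemma 3.1 with $\zeta=\epsilon/4$, so that $\mathbb P(|f_0|\le2)\ge3\epsilon/4$. The trapezoid function that is one on $[-2,2]$ and zero outside $[-3,3]$ is a difference of two bounded nondecreasing Lipschitz functions. Proposition 3.2 and (9) therefore give $\mathbb P(|\hat f|\le4)\ge\epsilon/2$ for large $d$, where
$$\hat f=\hat p(\tau,U)+\sum_Hh_i(\tau_i)+\|Q\|\xi+\sum_Th_i(\tilde t_i).$$

**The interactions are small.** Regard $U$ and the individual $\tau_i$ as independent blocks. Group the Hermite expansion of $\hat p$ as
$$\hat p(\tau,U)=p_0(U)+\sum_Hp_i(\tau_i)+p_\times(\tau,U),$$
where $p_\times$ contains the terms that involve at least two blocks.

A random division of the blocks into two groups splits each such term with probability at least $1/2$. So some division splits terms of total squared norm at least $\|p_\times\|^2/2$. Call its groups $A$ and $B$, and include $\xi$ and the $\tilde t_i$ in $A$. For independent copies $A',B'$, let
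$$\Delta=\hat f(A,B)-\hat f(A',B)-\hat f(A,B')+\hat f(A',B').$$
Every term that depends on only one group cancels. Thus $\Delta$ is a Gaussian polynomial of degree at most $\ell$, and $\|\Delta\|^2\ge2\|p_\times\|^2$.

By two applications of Cauchy–Schwarz, all four values of $\hat f$ lie in $[-4,4]$ with probability at least $(\epsilon/2)^4$. On that event $|\Delta|\le16$. Now (F5) gives $\|p_\times\|\le C$.

**The independent terms are small.** Put $Z_i=(h_i+p_i)(\tau_i)$ for $i\in H$ and $Z_i=h_i(\tilde t_i)$ for $i\in T$. By Chebyshev's inequality, the sum of independent variables
$$\hat f-p_\times=p_0(U)+\|Q\|\xi+\sum_{H\cup T}Z_i$$
lies in $[-C,C]$ with probability at least $\epsilon/4$. Condition on the $Z_i$ and use (F5). Then condition on $(U,\xi)$ and use (F6). We obtain
$$\operatorname{Var}p_0(U)+\|Q\|^2+\sum_{H\cup T}\Lambda(Z_i)\le C.\tag{12}$$

We need one elementary inequality. Suppose that $\mathbb P(Z\le\frac12)\ge\frac12$ and $\mathbb P(Z\ge-\frac12)\ge\frac12$. Then
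$$\mathbb P(|Z|>1)\le8\Lambda(Z),\qquad\operatorname{Var}\big(Z\mathbf 1_{\{|Z|\le1\}}\big)\le10\Lambda(Z).\tag{13}$$
For the first bound, given $|Z|>1$, an independent copy differs from $Z$ by at least $1/2$ with probability at least $1/2$. For the second, the squared difference of two truncated copies is at most $4\min\{1,(Z-Z')^2\}$ if neither is truncated, and at most one otherwise.

**Bounding the dispersion.** Write
$$f=\Big(p-\sum_Hp_i(t_i)\Big)+Q+\sum_H(h_i+p_i)(t_i)+\sum_Th_i(t_i)+e.$$
We choose the modifications in the definition of $\mathcal D$ and bound the variance of each of the five parts.

- The first part is simple, so its square is uniformly integrable. By (9) and the total variation bound, its variance is $\operatorname{Var}p_0(U)+\|p_\times\|^2+o(1)\le C+o(1)$.
- The second part has variance at most $C$, by (12).
- For $i\in H$, subtract a median of $Z_i$ from $h_i+p_i$, and remove the values that then exceed one in magnitude. The set $H$ has fixed size, and the laws of $t_H$ and $\tau$ are close in total variation. By (12) and (13), the remaining variance and the total probability of the modifications are at most $C+o(1)$.
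- For $i\in T$, remove the values of $h_i$ that exceed one in magnitude. Inequality (13) applies because $\max_Tv_i\to0$. The truncated function equals $a_i$ outside $E_i$, so it satisfies the hypothesis of Lemma B.1 with $\lambda=1$. By (4) with $r=1,2$, the variance of the truncated sum is within $o(1)$ of its value under independence. The remaining variance and the total probability of the modifications are again at most $C+o(1)$.
- From $e$, remove the functions $b_i$. The remaining variance and the total probability of the modifications are at most $\zeta$.

The variance of a sum of five terms is at most five times the sum of their variances. Hence $\mathcal D(f)\le C+o(1)$. ∎

## D Proofs of the corollaries

**Proof of Corollary 4.2.** The lower bound is Theorem 4.1.

The kernel $(1+\langle x,x'\rangle/d)^\ell$ has a positive eigenvalue on each $\mathcal Y_j$ with $j\le\ell$, and vanishes on the others. The space of polynomials of degree at most $\ell$ on $\mathbb S$ has dimension $O(d^\ell)$. Once $n$ exceeds this dimension, almost surely no nonzero member vanishes on the whole sample, so the kernel sections span the space. The corresponding classifiers have VC dimension $O(d^\ell)$. Empirical risk minimization therefore has excess error $O_{\mathbb P}(\sqrt{d^\ell/n})$. ∎

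**Proof of Corollary 4.3.** The upper bound follows from the preceding argument with degree $k$. For the lower bounds, apply Theorem 4.1 with $\ell=k-1$. It remains to bound $\mathrm{Err}_{k-1}$.

For the first target, take a point with nonzero coordinates and consider its $2^k$ images under sign changes of the first $k$ coordinates. If $\deg q<k$, the sum of $y\,q$ over these images is zero. If $\operatorname{sign}q=y$ at all of them, that sum would be positive. So $q$ errs on at least one image, and $\mathrm{Err}_{k-1}\ge2^{-k}$.

For the second target, let $Y\in\mathcal Y_k$ be the defining polynomial, normalized to have unit norm. Its tensor is a direct sum of $\lfloor d/k\rfloor$ blocks of norm $O(d^{-1/2})$, so it satisfies the conclusion of Lemma B.2.

Take any sequence of unit-norm polynomials $q$ of degree less than $k$. The computation in Lemma B.3 gives
$$\mathbb Ee^{\mathrm i(\lambda q+sY)}=e^{-s^2/2}\,\mathbb Ee^{\mathrm i\lambda q}+o(1).$$
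In every subsequential limit, $Y$ is therefore standard Gaussian and independent of $q$. By (F4) and (F5), the limit of $q$ has no atom at zero. Hence $\mathbb E[\operatorname{sign}q\operatorname{sign}Y]\to0$, and $\mathrm{Err}_{k-1}=\frac12-o(1)$. ∎
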